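\documentclass[a4paper,USenglish]{article}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amsthm,amsmath,amssymb,bm,bbm}
\usepackage[ruled,noend,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\renewcommand{\vec}[1]{\bm{#1}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbbm 1}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\CX}{\textsc{cx}}

\title{A Duality between Counterfactuals and Probabilistic Explanations\\ for Monotone Classifiers with Independent Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A prediction that can be overturned by many disjoint sets of features has no short exact explanation.
The converse fails badly, even for monotone classifiers.
We prove that it holds for monotone classifiers with independent binary features, once a small precision error and a small fraction of exceptional instances are allowed.
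For any fixed error and fraction, every other instance has either more than $k$ disjoint counterfactuals or a probabilistic explanation with $O(k^2)$ features.
Likewise, rounding a solution of cost $k$ of the linear relaxation of exact explanation to its $K$ heaviest features gives expected error $O(k^2/K)$.
These bounds do not depend on the dimension or on how complex the classifier is at other instances.
They extend to arbitrary classifiers when explanations, and their relaxations, may cite only features that are present.
Given a solver for minimum-weight counterfactuals, they yield an efficient explainer whose output, on most instances, is at most nearly quadratic in the smallest exact explanation of that instance.
Neither the error, the exceptional instances, nor independence can be dropped, and the exponent $2$ cannot be lowered to $1.1$.
\end{abstract}

\section{Introduction}

When a classifier $f$ approves a loan application $\vec x$, two kinds of explanation are commonly offered.
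One lists a few features that secure the approval.
The other lists \emph{counterfactuals}, that is, changes to the application that would lead to a rejection.

The two are tied by a hitting-set duality \cite{INAM}.
A set of features is an exact, or \emph{abductive}, explanation if and only if it meets every counterfactual change.
So $k+1$ disjoint counterfactuals are a convincing reason why no exact explanation with $k$ features exists.
They are far from being the only possible reason.
If approval requires a quarter of $d$ favorable features, a uniformly random application typically has at most three disjoint counterfactuals, while each of its abductive explanations has at least $d/4$ features.

\emph{Probabilistic explanations} \cite{BLT,Anchors,Waeldchen} trade precision for conciseness.
The precision error of a set $S$ is the probability that a random instance agreeing with $\vec x$ on $S$ is classified differently.
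Koriche, Lagniez, Mengel and Tran \cite{KLMT} ask for explanations of bounded size that minimize this error for a \emph{random} instance $\vec x$, and propose to compute them with a constraint solver.
Their formulation raises a basic question.
Which instances have a short and precise explanation, and what stands in the way for the others?

The general bounds known so far require the whole classifier to be simple, so that it is close to a shallow decision tree.
A bound that depends only on $\vec x$ must overcome a selection effect.
Since $S$ is chosen by looking at $\vec x$, the features of $\vec x$ outside $S$ are no longer a fresh sample.
They may support the prediction in a way that resampled features do not.

\subsection{Contributions}

We work with independent binary features having arbitrary biases.
For simplicity, the results are described here for monotone classifiers.
They are proved for arbitrary classifiers, provided that explanations cite only features that are present.
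For monotone classifiers this proviso costs nothing.

First, we show that disjoint counterfactuals are the only obstruction, up to a quadratic loss (Theorem~\ref{theorem.duality}).
The instances with at most $k$ disjoint counterfactuals have explanations of size $k^2\,2^{O(1/\sqrt\varepsilon)}$ whose contribution to the expected precision error is at most $\varepsilon$.

Second, we round the linear relaxation of abductive explanation (Theorem~\ref{theorem.rounding}).
Outside a set of instances of probability $\delta$, \emph{every} fractional solution of cost at most $k$ gives an explanation of error at most $\varepsilon$, formed by its $O(k^2\varepsilon^{-1}\ln^2(2/\delta))$ heaviest features.

Third, we derive an explainer (Theorem~\ref{theorem.algorithm}).
If $\vec x$ has an abductive explanation of size $k$, it makes $O(k\ln d)$ calls to a solver for minimum-weight counterfactuals.
Except with probability $\delta$ over the instance and the samples, it returns $O(k^2\varepsilon^{-1}\ln^2(2k/\delta))$ features with error at most $\varepsilon$.
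For free binary decision diagrams it runs in polynomial time.

Finally, we show that the error, the exceptional instances and the independence assumption are all needed, and that the best exponent of $k$ lies between $1.1$ and $2$ (Proposition~\ref{proposition.limits}).

\subsection{Related Work}

\subsubsection{Computing Explanations.}

Smallest probabilistic explanations are hard to compute for circuits \cite{Waeldchen} and for decision trees \cite{Arenas}.
Under the uniform distribution, Blanc, Lange and Tan \cite{BLT} explain most instances with a number of features polynomial in the \emph{average} size of the abductive explanations of $f$, using a theorem of Smyth \cite{Smyth}.
They point out that their guarantee is not relative to the instance at hand.
Monotone classifiers have received special attention \cite{BKLT,Monotone}. The size bound of \cite{BKLT} is in terms of the \emph{worst} instance.
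The bound stated in \cite{KLMT} is in terms of the loss of the best single rule, used as a global classifier.
Our bounds are local. On the other hand, our algorithm needs a counterfactual solver, whereas those of \cite{BKLT,BLT} need only membership queries.

\subsubsection{Certificates and Block Sensitivity.}

In query complexity, the number of disjoint counterfactuals is called block sensitivity, abductive explanations are called certificates, and their relaxations are called fractional certificates \cite{GSS,Tal}.
Nisan \cite{Nisan} proved that if block sensitivity is at most $k$ at \emph{every} input, then every input has a certificate of size $k^2$.
Theorem~\ref{theorem.duality} is a counterpart of this result in which the hypothesis concerns only the input to be explained.

The closest work is Turturean's proof of the Aaronson--Ambainis conjecture \cite{Turturean,BDST}, with its strengthening by Bansal, Lovett and Sinha \cite{BLS}.
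These papers approximate a function by a shallow decision tree when it has cheap \emph{two-sided} fractional certificates, which for a classifier means cheap certificates for both labels.
That conclusion fails under a one-sided hypothesis \cite{BDST,BLS}.
For the \textsc{Tribes} function, for example, positive instances have certificates of size $O(\ln d)$, while negative ones have fractional cost $\Omega(d/\ln d)$.
Theorem~\ref{theorem.rounding} shows what survives in the one-sided monotone case: there may be no tree, but there are short explanations.

Our starting point comes from this line of work.
Lemma~\ref{lemma.matching} is a form, for down-closed families, of Reimer's butterfly lemma \cite{Reimer} and of Turturean's routing lemma.
Under the uniform distribution, Lemma~\ref{lemma.transfer} follows from the Poincar\'e inequality for restricted distances in \cite{BDST}.
We give short direct proofs of both, valid for all product distributions.
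The rounding and duality theorems built on them are, to our knowledge, new.

\section{Preliminaries}

Let $d\geq2$. We identify an instance $\vec x\in\{0,1\}^d$ with the set of features in $[d]$ that are present in it, and write $\vec x-j$ and $\vec x+j$ for $\vec x\setminus\{j\}$ and $\vec x\cup\{j\}$.
Throughout, $f:\{0,1\}^d\to\{0,1\}$ is a nonconstant classifier, and $\mathcal D$ is a \emph{product distribution}: feature $j$ is present with probability $p_j\in(0,1)$, independently of the others.
Random instances $\vec x$ and $\vec z$ are independent draws from $\mathcal D$.
For a weight vector $w$, we write $w(D)=\sum_{j\in D}w_j$.

We explain \emph{positive} instances, those with $f(\vec x)=1$, by sets $S\subseteq\vec x$.
By independence, the \emph{precision error} of such a set is
\begin{align*}
\epsilon_{f,\vec x}(S)=\Prob_{\vec z}[f(\vec z)\neq f(\vec x)\mid \vec z_S=\vec x_S]=\Prob_{\vec z}[f(\vec z\cup S)=0].
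\end{align*}
The set $S$ is \emph{abductive} if its error is zero.

A family of sets is \emph{down-closed} if it contains all subsets of its members.
Let $\mathcal N$ be the down-closed family of all subsets of negative instances.
A set $D\subseteq\vec x$ is \emph{contrastive} for $\vec x$ if $\vec x\setminus D\in\mathcal N$.
In words, removing $D$, and possibly adding features, can change the prediction.
A set $S\subseteq\vec x$ is abductive exactly when it meets every contrastive set.
A \emph{fractional explanation} of $\vec x$ is a vector $w\geq0$, supported on $\vec x$, such that
\begin{align*}
w(D)\geq1\quad\text{for every contrastive set }D.
\end{align*}
Its \emph{cost} is $w(\vec x)$.
Let $b(\vec x)$ be the largest number of pairwise disjoint contrastive sets, $\kappa(\vec x)$ the least cost of a fractional explanation, and $a(\vec x)$ the least size of an abductive set $S\subseteq\vec x$.
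If the empty set is contrastive, all three are infinite. Clearly
\begin{align*}
1\leq b(\vec x)\leq\kappa(\vec x)\leq a(\vec x).
\end{align*}

The classifier is \emph{monotone} if $\vec y\subseteq\vec x$ implies $f(\vec y)\leq f(\vec x)$.
In that case $\mathcal N=f^{-1}(0)$, adding a feature never helps a counterfactual, and citing an absent feature never helps an explanation.
So $b$, $\kappa$ and $a$ are the usual block sensitivity, fractional certificate complexity and certificate complexity at $\vec x$.
Negative instances are covered by applying our results to the monotone classifier $1-f([d]\setminus\vec x)$, and treating both labels at most doubles the expected errors and failure probabilities.
We assume monotonicity below only where we say so.

Finally, if $g:\{0,1\}^d\to[0,1]$ is nonincreasing under inclusion, its \emph{average sensitivity to removal} is
\begin{align*}
\sigma(g)=\E_{\vec z}\sum_{j\in\vec z}\bigl(g(\vec z-j)-g(\vec z)\bigr)=\sum_{j=1}^d p_j\,\E_{\vec z}\bigl[g(\vec z-j)-g(\vec z+j)\bigr].
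\end{align*}
For a down-closed family $\mathcal B$, we write $\sigma(\mathcal B)$ for the value at its indicator function.
By linearity,
\begin{align}\label{eq.levels}
\sigma(g)=\int_0^1\sigma(\{g\geq\theta\})\,d\theta.
\end{align}

\section{The Framework}

We proceed in four steps.
We first bound the error of a set $S$ in terms of the smallest counterfactual that avoids it, however $S$ was selected.
We then apply this bound to two smoothed versions of the classifier, one built from fractional explanations and one from random removals.
The last step is algorithmic.

\subsection{From Explanations to Matchings}

An error of $S$ is a counterfactual that agrees with $\vec x$ on $S$ but is usually far from $\vec x$.
The following lemma will let us exchange such counterfactuals for nearby ones.

\begin{lemma}\label{lemma.matching}
Let $\mathcal B$ be a down-closed family of subsets of a finite set $U$.
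For each $Z\in\mathcal B$, let $T(Z)\subseteq U\setminus Z$ satisfy $Z\cup T(Z)\in\mathcal B$.
Then there is a permutation $\pi$ of $\mathcal B$ such that $T(Z)\subseteq\pi(Z)\subseteq U\setminus Z$ for all $Z\in\mathcal B$.
\end{lemma}

\begin{proof}
For $Z\in\mathcal B$, consider the multilinear polynomial
\begin{align*}
q_Z=\prod_{j\in T(Z)}X_j\prod_{j\in Z}(1-X_j).
\end{align*}
Its value at the indicator vector of $Y\subseteq U$ is $1$ if $T(Z)\subseteq Y\subseteq U\setminus Z$, and $0$ otherwise.

Let $q=\sum_Zc_Zq_Z$, where not all $c_Z$ are zero.
If $Z$ is minimal with $c_Z\neq0$, then $q(U\setminus Z)=c_Z$, so $q\neq0$.
Since $\mathcal B$ is down-closed and contains every $Z\cup T(Z)$, all monomials of $q$ are indexed by members of $\mathcal B$.
If $Y$ indexes a minimal monomial of $q$, then $q(Y)$ is the coefficient of that monomial.
Hence $q$ does not vanish identically on $\mathcal B$.

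Thus the square matrix $(q_Z(Y))_{Z,Y\in\mathcal B}$ is nonsingular.
Any nonzero term in the expansion of its determinant gives the permutation.
\end{proof}

For a down-closed family $\mathcal B$ of instances and a set $S\subseteq\vec x$, let
\begin{align*}
\dist_{\mathcal B}(\vec x,S)=\min\{|\vec x\setminus\vec y|:\ \vec y\in\mathcal B,\ S\subseteq\vec y\subseteq\vec x\}.
\end{align*}
This is infinite only if $S\notin\mathcal B$. In that case $\Prob_{\vec z}[\vec z\cup S\in\mathcal B]=0$, and we take the product of the two to be zero.

\begin{lemma}\label{lemma.transfer}
For every product distribution and every down-closed family $\mathcal B$,
\begin{align*}
\E_{\vec x}\Bigl[\max_{S\subseteq\vec x}\ \dist_{\mathcal B}(\vec x,S)\cdot\Prob_{\vec z}[\vec z\cup S\in\mathcal B]\Bigr]\leq\sigma(\mathcal B).
\end{align*}
\end{lemma}

The point is that the maximum lies inside the expectation.
The set $S$ may depend on $\vec x$ in any way, and we pay nothing for its size or for the information that it carries about $\vec x$.

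\begin{proof}
Let $S(\vec x)$ attain the maximum. The left-hand side is the expectation of $\dist_{\mathcal B}(\vec x,S(\vec x))\,\one[\vec z\cup S(\vec x)\in\mathcal B]$.

Condition on $I=\vec x\cap\vec z$ and on the symmetric difference $U$ of $\vec x$ and $\vec z$.
Then $\vec z=I\cup Z$ and $\vec x=I\cup(U\setminus Z)$, where $Z$ is a uniformly random subset of $U$ because $\mathcal D$ is a product distribution.
The family $\mathcal B'=\{Z\subseteq U: I\cup Z\in\mathcal B\}$ is down-closed.
Call $Z$ \emph{bad} if $\vec z\cup S(\vec x)\in\mathcal B$; every bad set lies in $\mathcal B'$.
Put $T(Z)=S(\vec x)\cap U$ for bad $Z$, and $T(Z)=\emptyset$ for the other members of $\mathcal B'$.
For bad $Z$ we have $I\cup Z\cup T(Z)=\vec z\cup S(\vec x)$, so Lemma~\ref{lemma.matching} applies and gives a permutation $\pi$ of $\mathcal B'$.

For every $Z\in\mathcal B'$, the instance $\vec y=I\cup\pi(Z)$ lies in $\mathcal B$ and is contained in $\vec x$.
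If $Z$ is bad, it also contains $S(\vec x)$. Therefore
\begin{align*}
\sum_{Z\text{ bad}}\dist_{\mathcal B}(\vec x,S(\vec x))
\leq\sum_{Z\in\mathcal B'}\bigl(|U\setminus Z|-|\pi(Z)|\bigr)
=\sum_{Z\in\mathcal B'}\bigl(|U\setminus Z|-|Z|\bigr),
\end{align*}
where the equality holds because $\pi$ is a permutation.
The last summand equals $|\vec x|-|\vec z|$.
Removing the conditioning, the left-hand side of the lemma is at most
\begin{align*}
\E\bigl[\one[\vec z\in\mathcal B](|\vec x|-|\vec z|)\bigr]
&=\sum_j\E\bigl[\one[\vec z\in\mathcal B](p_j-z_j)\bigr]\\
&=\sum_jp_j(1-p_j)\,\Prob[\vec z-j\in\mathcal B,\ \vec z+j\notin\mathcal B]\leq\sigma(\mathcal B).\qedhere
\end{align*}
\end{proof}

\subsection{Rounding Fractional Explanations}

Applying Lemma~\ref{lemma.transfer} to $\mathcal N$ itself is not enough, since $\sigma(\mathcal N)$ may grow with the dimension.
Instead, we use the fractional explanations to build larger families with small average sensitivity.

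A \emph{top-$K$ set} of a fractional explanation of $\vec x$ consists of $K$ features of $\vec x$ of largest weight, with ties broken arbitrarily. If $|\vec x|\leq K$, it is all of $\vec x$.

\begin{theorem}\label{theorem.rounding}
Let $f$ be a classifier, $\mathcal D$ a product distribution, and $K\geq1$ an integer.
Let $P$ be a set of positive instances.
For each $\vec x\in P$, let $w^{\vec x}$ be any fractional explanation of cost at most $k$, supported on the present features, and let $S(\vec x)$ be a top-$K$ set of it. Then
\begin{align}\label{eq.mean}
\E_{\vec x}\bigl[\one[\vec x\in P]\,\epsilon_{f,\vec x}(S(\vec x))\bigr]\leq\frac{2k^2}{K}.
\end{align}
Moreover, if $\varepsilon,\delta\in(0,1)$ and $K\geq6k^2\lceil\ln(1/\delta)\rceil^2/\varepsilon$, then
\begin{align}\label{eq.tail}
\Prob_{\vec x}\bigl[\vec x\in P\text{ and }\epsilon_{f,\vec x}(S(\vec x))>\varepsilon\bigr]\leq\delta.
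\end{align}
\end{theorem}

Each $w^{\vec x}$ and $S(\vec x)$ may be chosen to be the worst possible.
So outside a single set of probability $\delta$, the error bound holds for all fractional explanations of cost at most $k$ at once.

\begin{proof}
Assume that $P$ is nonempty, and define
\begin{align*}
\phi(\vec y)=\min\Bigl\{1,\ \min_{\vec x\in P}w^{\vec x}(\vec x\setminus\vec y)\Bigr\},\qquad
\mathcal B_\theta=\{\phi\geq\theta\}\quad(0<\theta\leq1).
\end{align*}
The function $\phi$ is nonincreasing and vanishes on $P$.
If $f(\vec y)=0$, then $\vec x\setminus\vec y$ is contrastive for every $\vec x\in P$, so $\phi(\vec y)=1$.
Thus each $\mathcal B_\theta$ is down-closed and contains all negative instances.

When $\phi(\vec y)<1$, fix an instance $\vec x\in P$ attaining the minimum, and call it the \emph{source} of $\vec y$.
We let each member of $P$ be its own source.
If $\vec y$ has source $\vec x$, then $\phi(\vec y-j)-\phi(\vec y)\leq w^{\vec x}_j$ for all $j$, so these increments sum to at most $k$.
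Instances with $\phi(\vec y)\geq t$ contribute nothing to $\sigma(\mathcal B_\theta)$ for $\theta\leq t$.
Hence, for $0\leq s<t\leq1$,
\begin{align}\label{eq.upper}
\int_s^t\sigma(\mathcal B_\theta)\,d\theta\leq k\,\Prob_{\vec z}[\phi(\vec z)<t].
\end{align}

Now let $\phi(\vec y)\leq s<\theta\leq1$, let $\vec x$ be the source of $\vec y$, and put $S'=S(\vec x)\cap\vec y$.
Every feature outside $S(\vec x)$ has weight at most $k/K$ in $w^{\vec x}$.
So removing $r$ features of $\vec y\setminus S'$ leaves $\phi$ at most $s+rk/K$.
Also, $f(\vec z\cup S(\vec x))=0$ implies $\vec z\cup S'\in\mathcal B_\theta$. These two facts give
\begin{align}\label{eq.lower}
\dist_{\mathcal B_\theta}(\vec y,S')\cdot\Prob_{\vec z}[\vec z\cup S'\in\mathcal B_\theta]\geq\frac{(\theta-s)K}{k}\,\epsilon_{f,\vec x}(S(\vec x)).
\end{align}

To prove (\ref{eq.mean}), use (\ref{eq.lower}) with $s=0$ and $\vec y\in P$.
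By Lemma~\ref{lemma.transfer}, $\sigma(\mathcal B_\theta)$ is at least $\theta K/k$ times the left-hand side of (\ref{eq.mean}).
Integrating over $\theta\in(0,1]$ and applying (\ref{eq.upper}) gives the claim.

To prove (\ref{eq.tail}), first replace $P$ by the set of its members whose error exceeds $\varepsilon$, and define $\phi$ from this smaller set.
Write $m(s)=\Prob_{\vec z}[\phi(\vec z)\leq s]$.
By (\ref{eq.lower}) and Lemma~\ref{lemma.transfer}, we have $\sigma(\mathcal B_\theta)\geq m(s)(\theta-s)\varepsilon K/k$.
Let $L=\lceil\ln(1/\delta)\rceil$. Integrating over $\theta\in(s,s+1/L]$ and applying (\ref{eq.upper}), we get
\begin{align*}
m(s+1/L)\geq\frac{\varepsilon K}{2k^2L^2}\,m(s)\geq3\,m(s)\qquad(0\leq s\leq1-1/L).
\end{align*}
It follows that $\Prob[\vec x\in P]\leq m(0)\leq3^{-L}\leq\delta$.
\end{proof}

As an illustration, let $f(\vec x)=\one[h(\vec x)\geq\tau]$, where $\tau>0$ and the score $h$ is a nonnegative combination of monotone monomials of size at most $q$.
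If $h(\vec x)\geq2\tau$, then the leave-one-out weights $w_j=2(h(\vec x)-h(\vec x-j))/h(\vec x)$ form a fractional explanation of cost at most $2q$.
Indeed, removing a contrastive set lowers the score by more than $h(\vec x)/2$, and this drop is at most the sum of the individual drops.
So explaining these instances by their top $\lceil8q^2/\varepsilon\rceil$ features contributes at most $\varepsilon$ to the expected error, whatever the number of monomials.

\subsection{From Disjoint Counterfactuals to Explanations}

We now replace $\kappa(\vec x)$ by the smaller quantity $b(\vec x)$.
Nisan's argument \cite{Nisan} takes the union of a maximal family of disjoint minimal counterfactuals.
In our setting these counterfactuals may be very large, so we look for small \emph{cores} that become counterfactuals after some further random removals.

For $t\geq0$, let $R_t$ contain each feature independently with probability $1-e^{-t}$, and put
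\begin{align*}
g_t(\vec y)=\Prob[\vec y\setminus R_t\in\mathcal N].
\end{align*}
This function is nonincreasing in $\vec y$ and equals $1$ on $\mathcal N$.
The next lemma turns disjoint cores into disjoint counterfactuals.
The difficulty is that the random removals completing one core must avoid all the other cores in use.

\begin{lemma}\label{lemma.packing}
Let $b(\vec x)\leq k$, $L>0$ and $0<t\leq1/(2n)$.
Suppose that $D_1,\dots,D_n$ are pairwise disjoint, possibly empty, subsets of $\vec x$ with $|D_i|\leq L/t$ and $g_t(\vec x\setminus D_i)\geq1/2$ for all $i$.
Then $n\leq4ke^L$.
\end{lemma}

\begin{proof}
Let $q=e^{-L}/2$. We begin with a comparison on a single set $D$ with $|D|\leq L/t$.
Let $Y$ be empty with probability $q$, and distributed as $R_{2t}\cap D$ otherwise.
We claim that $Y$ can be coupled so as to contain a copy of $X=R_t\cap D$.

This is trivial if $D$ is empty. Otherwise, let $\rho=\Prob[X=\emptyset]$, so that $e^{-L}\leq\rho<1$.
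The set $R_{2t}\cap D$ is the union of two independent copies of $X$.
With probability $1-\rho^2$ one of them is nonempty, and the first nonempty copy has the law of $X$ given $X\neq\emptyset$.
So $Y$ contains a sample from this conditional law with probability $(1-q)(1-\rho^2)$.
This is at least $1-\rho$, because $q\leq\rho/(1+\rho)$.
Discarding the sample with a suitable probability proves the claim.

Now declare each index $i\in[n]$ \emph{active} independently with probability $q$, and let $F$ be the union of the $D_i$ with $i$ active.
Independently, give each feature at most one color in $[n]$, each color having probability $1-e^{-2t}\leq1/n$.
The class $Q_i$ of color $i$ is then distributed as $R_{2t}$.
For active $i$, the sets
\begin{align*}
C_i=D_i\cup\bigl((\vec x\cap Q_i)\setminus F\bigr)
\end{align*}
are pairwise disjoint.

Condition on $i$ being active.
The traces of $Q_i\setminus F$ on the sets $D_l$ with $l\neq i$, and on the complement of $D_1\cup\dots\cup D_n$, are independent.
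Each can be coupled to contain the corresponding trace of $R_t$.
For the sets $D_l$ this is the claim above, and for the complement it holds because $2t\geq t$.
Since $\mathcal N$ is down-closed, $C_i$ is contrastive with conditional probability at least $g_t(\vec x\setminus D_i)\geq1/2$.

The expected number of active $i$ with $C_i$ contrastive is therefore at least $nq/2$.
Contrastive sets are nonempty because $b(\vec x)$ is finite, so this number never exceeds $k$.
Hence $n\leq2k/q=4ke^L$.
\end{proof}

We can now prove the duality theorem.

\begin{theorem}\label{theorem.duality}
Let $f$ be a classifier, $\mathcal D$ a product distribution, $k\geq1$ and $\varepsilon\in(0,1)$.
Put $L=\sqrt{2/\varepsilon}$, and let $P$ be the set of positive instances with $b(\vec x)\leq k$.
Then each $\vec x\in P$ has an explanation $S(\vec x)\subseteq\vec x$ such that
\begin{align*}
|S(\vec x)|\leq40Le^{3L}\,k^2\qquad\text{and}\qquad
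\E_{\vec x}\bigl[\one[\vec x\in P]\,\epsilon_{f,\vec x}(S(\vec x))\bigr]\leq\varepsilon.
\end{align*}
\end{theorem}

For monotone $f$, apply the theorem to both labels with $\varepsilon\delta/2$ in place of $\varepsilon$, and use Markov's inequality.
This gives the announced alternative.
Outside a set of probability $\delta$, every instance has either $k+1$ disjoint counterfactuals or an explanation with error at most $\varepsilon$ and size $k^2\,2^{O(1/\sqrt{\varepsilon\delta})}$.

\begin{proof}
Let $n=\lfloor4ke^L\rfloor+1\leq5ke^L$ and $t_0=1/(2n)$.

We first choose a removal rate at which $g_t$ has small average sensitivity.
The instance $\vec z_t=\vec z\setminus R_t$ has independent features, with probabilities $p_je^{-t}$.
Differentiating the multilinear expression for $\Prob[\vec z_t\in\mathcal N]$ gives
\begin{align*}
\frac{d}{dt}\Prob[\vec z_t\in\mathcal N]
=\sum_jp_je^{-t}\,\Prob[\vec z_t-j\in\mathcal N,\ \vec z_t+j\notin\mathcal N]=\sigma(g_t).
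\end{align*}
So the integral of $\sigma(g_t)$ over $[e^{-L}t_0,t_0]$ is at most $1$.
The integral of $1/(Lt)$ over this interval equals $1$.
We may therefore fix $t\in[e^{-L}t_0,t_0]$ with $\sigma(g_t)\leq1/(Lt)$.
By (\ref{eq.levels}), there is a $\theta\in[1/2,1]$ for which the down-closed family $\mathcal B=\{g_t\geq\theta\}$ satisfies
\begin{align*}
\mathcal N\subseteq\mathcal B\qquad\text{and}\qquad\sigma(\mathcal B)\leq\frac{2}{Lt}.
\end{align*}

For $\vec x\in P$, call $D\subseteq\vec x$ a \emph{core} if $|D|\leq L/t$ and $\vec x\setminus D\in\mathcal B$.
By Lemma~\ref{lemma.packing}, there is no list of $n$ pairwise disjoint cores.
In particular the empty set is not a core, since it could be listed $n$ times.
Let $S(\vec x)$ be the union of a maximal family of pairwise disjoint cores. Then
\begin{align*}
|S(\vec x)|\leq(n-1)\frac Lt\leq4ke^L\cdot2nLe^L\leq40Le^{3L}k^2.
\end{align*}
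By maximality, $S(\vec x)$ meets every core, so $\dist_{\mathcal B}(\vec x,S(\vec x))>L/t$.
Since $\mathcal B$ contains all negative instances, Lemma~\ref{lemma.transfer} yields
\begin{align*}
\E_{\vec x}\bigl[\one[\vec x\in P]\,\epsilon_{f,\vec x}(S(\vec x))\bigr]\leq\frac tL\,\sigma(\mathcal B)\leq\frac2{L^2}=\varepsilon,
\end{align*}
which concludes the proof.
\end{proof}

\subsection{Finding Explanations via Constraint Optimization}

An \emph{$\alpha$-approximate counterfactual solver}, with $\alpha\geq1$, is an oracle $\CX(\vec x,u)$.
Given positive weights $u$ on the features of $\vec x$, it returns a contrastive set whose weight is at most $\alpha$ times the minimum.
This amounts to minimizing the linear objective $u(\vec x\setminus\vec y)$ subject to $f(\vec y)=0$.
For a free binary decision diagram, and in particular for a decision tree or an OBDD, it is a shortest path problem, so $\alpha=1$ is achievable in polynomial time.

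Algorithm~\ref{algo.main} generates diverse counterfactuals and ranks the features by how often they occur.
Such rankings have been used as heuristic attributions \cite{Mothilal}, and the doubling rule is standard for hitting sets \cite{BG}.
Theorem~\ref{theorem.rounding} shows that a short prefix of the ranking is a precise explanation.

\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{a positive instance $\vec x$ and parameters $\varepsilon,\delta\in(0,1)$}
$u_j\leftarrow1$ for $j\in\vec x$;\quad $c\leftarrow\infty$;\quad $t\leftarrow0$\;
\Repeat{$t\geq c\ln d$}{
$t\leftarrow t+1$;\quad $D\leftarrow\CX(\vec x,u)$\;
\lIf{$D=\emptyset$}{report $\kappa(\vec x)=\infty$ and stop}
\lIf{$u(\vec x)/u(D)<c$}{$c\leftarrow u(\vec x)/u(D)$ and $v\leftarrow u$}
double $u_j$ for each $j\in D$\;
}
sort the features of $\vec x$ by decreasing $v_j$\;
draw $m=\lceil12\varepsilon^{-1}\ln(2(d+1)/\delta)\rceil$ samples $\vec z_1,\dots,\vec z_m$ from $\mathcal D$\;
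\Return the shortest prefix $S$ with $|\{i:f(\vec z_i\cup S)=0\}|\leq\varepsilon m/2$\;
\caption{Explanations from counterfactuals}\label{algo.main}
\end{algorithm}

\begin{theorem}\label{theorem.algorithm}
Let $\mathcal D$ be a product distribution, and let $f$ be accessed through membership queries and an $\alpha$-approximate counterfactual solver.
On a positive instance with $\kappa=\kappa(\vec x)<\infty$, Algorithm~\ref{algo.main} makes at most $3\kappa\ln d+1$ solver calls and $(d+1)m$ membership queries.
With probability at least $1-\delta$ over $\vec x\sim\mathcal D$ and the samples, if $\vec x$ is such an instance, then the output satisfies
\begin{align*}
\epsilon_{f,\vec x}(S)\leq\varepsilon\qquad\text{and}\qquad
|S|=O\Bigl(\frac{\alpha^2\kappa^2}{\varepsilon}\ln^2\frac{2\alpha\kappa}{\delta}\Bigr).
\end{align*}
\end{theorem}

The algorithm needs to know neither $\kappa$ nor $\alpha$.
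For monotone $f$, the value $\kappa$ is always finite and is at most the size of the smallest abductive explanation of $\vec x$.

\begin{proof}
Consider the state after $t$ rounds.
An optimal fractional explanation gives weight at least $1$ to each of the $t$ contrastive sets, so some feature lies in at least $t/\kappa$ of them.
On the other hand, each round multiplied $u(\vec x)$ by at most $1+1/c$.
Hence $2^{t/\kappa}\leq de^{t/c}$, that is,
\begin{align*}
\frac{t\ln2}{\kappa}\leq\ln d+\frac tc.
\end{align*}
If the loop continues, then $t/c<\ln d$, and so $t<3\kappa\ln d$.
When it stops, $\ln d\leq t/c$, and so $c\leq3\kappa$.
Let $D$ be the set that the solver returned for the weights $v$.
Every contrastive set has $v$-weight at least $v(D)/\alpha$.
Thus $\alpha v/v(D)$ is a fractional explanation of cost $\alpha c\leq3\alpha\kappa$, and the prefixes of the ranking are its top sets.

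For each integer $i\geq0$, apply (\ref{eq.tail}) with cost bound $2^i$, error $\varepsilon/4$ and failure probability $\delta2^{-i-2}$, taking the worst fractional explanations and top sets.
The exceptional sets have total probability at most $\delta/2$.
Outside them, take the least $i$ with $2^i\geq3\alpha\kappa$.
Then some prefix of length at most
\begin{align*}
\Bigl\lceil\frac{24\cdot4^i}{\varepsilon}\bigl\lceil\ln(2^{i+2}/\delta)\bigr\rceil^2\Bigr\rceil
=O\Bigl(\frac{\alpha^2\kappa^2}{\varepsilon}\ln^2\frac{2\alpha\kappa}{\delta}\Bigr)
\end{align*}
has error at most $\varepsilon/4$.

The samples are independent of the ranking.
By the Chernoff bounds, a prefix with error at most $\varepsilon/4$ is rejected with probability at most $e^{-\varepsilon m/12}$, and one with error above $\varepsilon$ is accepted with probability at most $e^{-\varepsilon m/8}$.
There are at most $d+1$ prefixes, so such a mistake occurs with probability at most $\delta/2$.
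Finally, the algorithm always returns a set, since the full prefix $\vec x$ has error zero when $\kappa<\infty$.
\end{proof}

\section{Limits of the Duality}

In the first three examples below, $\kappa(\vec x)$ and hence $b(\vec x)$ are bounded, yet short explanations of the required kind do not exist.
The fourth shows that a polynomial loss is unavoidable even when all our assumptions hold.

\begin{proposition}\label{proposition.limits}
For each of the following statements, there is a sequence of monotone classifiers with $d\to\infty$ that satisfies it. The distribution is uniform except in \textup{(iii)}.
\begin{enumerate}
\item[\textup{(i)}] Some instance has $\kappa\leq4$, and all its explanations of size at most $d/4$ have error $1-o(1)$.
\item[\textup{(ii)}] With probability $1-o(1)$, we have $\kappa(\vec x)\leq3$ and $a(\vec x)\geq d/4$.
\item[\textup{(iii)}] Under some non-product distribution, with probability at least $1/2$, we have $\kappa(\vec x)\leq2$, and every explanation with error at most $1/4$ has size $\Omega(\ln d)$.
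\item[\textup{(iv)}] For some $k\to\infty$, at least half of the positive instances have $\kappa\leq k$, and every explanation with error at most $1/4$ has size $\Omega(k^{1.102})$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $f(\vec y)=\one[|\vec y|\geq3d/4]$ and $\vec x=[d]$.
The constant weight $4/d$ is a fractional explanation.
If $|S|\leq d/4$, then $|\vec z\cup S|$ has mean at most $5d/8$, and Hoeffding's inequality applies.

(ii) Let $f(\vec y)=\one[|\vec y|\geq d/4]$, so that $a(\vec x)\geq d/4$.
With probability $1-o(1)$ we have $|\vec x|\geq3d/8$.
Every contrastive set then contains more than a third of $\vec x$, so the constant weight $3/|\vec x|$ is a fractional explanation.

(iii) Take $N=\lceil e^{n/100}\rceil$ disjoint blocks $J_1,\dots,J_N$ of $n$ features each.
Let $f(\vec y)=1$ if $\vec y$ contains at least half of some block.
Under $\mathcal D_0$, the features are independent and present with probability $1/3$.
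Under $\mathcal D_1$, a uniformly random block is added to a sample from $\mathcal D_0$.
We use the mixture $(\mathcal D_0+\mathcal D_1)/2$, with the error defined by conditioning.

An instance drawn from $\mathcal D_1$ has $\kappa\leq2$, by putting weight $2/n$ on its full block.
Let $S\subseteq[d]$ have size at most $n/200$.
The ratio between the probabilities of $\vec z_S=\vec x_S$ under $\mathcal D_1$ and under $\mathcal D_0$ is at most
\begin{align*}
\frac1N\sum_{l=1}^N3^{|S\cap J_l|}\leq1+\frac{3^{|S|}}N\leq2.
\end{align*}
So, given this event, $\vec z$ comes from $\mathcal D_0$ with probability at least $1/3$.
In that case it is positive with probability at most $Ne^{-2(0.495-1/3)^2n}=o(1)$.
The error is thus at least $1/3-o(1)$, and $n=\Theta(\ln d)$.

(iv) Let $f$ be the recursive majority of three, of depth $h$.
Given that a gate outputs $1$, it has three true inputs with probability $1/4$ and two otherwise.
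In the first case, half the sum of the fractional explanations of its inputs is a fractional explanation of the gate, because a counterfactual must flip two of them.
In the second case, the sum over the two true inputs is one.
By induction,
\begin{align*}
\E[\kappa(\vec x)\mid f(\vec x)=1]\leq\Bigl(\frac14\cdot\frac32+\frac34\cdot2\Bigr)^h=\Bigl(\frac{15}8\Bigr)^h.
\end{align*}
So at least half of the positive instances have $\kappa\leq k$, where $k=2(15/8)^h$.

On input $\vec z\cup S$, define the bias of a gate as twice its probability of being true, minus one.
Independent inputs with biases $\beta_1,\beta_2,\beta_3\geq0$ give the bias
\begin{align*}
\frac{\beta_1+\beta_2+\beta_3-\beta_1\beta_2\beta_3}2\leq\frac{\beta_1+\beta_2+\beta_3}2.
\end{align*}
Hence the output has bias at most $|S|/2^h$, and error at most $1/4$ requires $|S|\geq2^{h-1}$.
It remains to note that $\ln2/\ln(15/8)>1.102$.
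\end{proof}

\section{Conclusion}

For monotone classifiers with independent features, a typical prediction with no short and precise explanation can be overturned in many disjoint ways.
This holds whatever the dimension, and however complex the classifier is elsewhere.
Given a solver for minimum-weight counterfactuals, one can efficiently find, for most instances, a precise explanation whose size is at most nearly quadratic in that of the smallest abductive one.

Three questions are left open.
The first is whether the duality holds for non-monotone classifiers when explanations may cite both present and absent features; our proofs rely on down-closed families and do not cover this case.
The second is whether membership queries can replace the solver in Theorem~\ref{theorem.algorithm}.
The third is to determine the best exponent of $k$, and whether the dependence on $1/\varepsilon$ in Theorem~\ref{theorem.duality} can be made polynomial, as it is in Theorem~\ref{theorem.rounding}.

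\end{document}
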